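# GENERIC REGULARITY OF THE STOPPING BOUNDARY IN CONTROLLED DIFFUSION PROCESSES

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider discounted control with stopping for a time-homogeneous, uniformly nondegenerate diffusion process in $R^d$. The coefficients and the running reward are of class $C_b^2$, and the stopping reward is of class $C_b^4$.

We prove that, after a generic perturbation of the running reward, the boundary of the optimal stopping region is a $C^1$ hypersurface without singular points. This holds in every dimension when the Bellman operator has a locally Hölder continuous derivative in the Hessian variable. For $d\le3$ it holds without that condition.

## 0. Introduction

Yoshida [21] constructed the optimal reward function $V$ of a controlled diffusion with stopping reward $f$ by an iteration. He obtained Bellman's equation under hypotheses which include twice continuous differentiability of $V$ (his Assumption (III)). For regular data this can fail only on the boundary of the stopping region $K=\{V=f\}$. We therefore ask what this boundary looks like, and how $V$ behaves on it.

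For the Laplacian, Caffarelli [3] divided the boundary into regular and singular points. The singular set can be as large as the regular one, and Schaeffer [19] conjectured that it is generically empty. This was proved by Monneau [17] for $d=2$ and by Figalli, Ros-Oton and Serra [7] for $d\le4$. The recent preprints of Kim [14] and Hu [12] treat $d=5$ and $d=6$. For convex nonlinear operators, regular points were studied by Lee [16] and by Figalli and Shahgholian [8]. Savin and Yu [18] described the singular set for $F(D^2u)=1_{\{u>0\}}$ when $DF$ is Hölder continuous. Audrito and Kukuljan [1] bounded its dimension by $d-2$ at almost every time in a parabolic problem with smooth $F$, and raised the question of generic regularity. De Angelis and Stabile [5] obtained Lipschitz boundaries for uncontrolled processes under structural conditions.

Our main result, Theorem 3, concerns time-homogeneous, uniformly nondegenerate problems with the smoothness stated in the abstract. It says that **for a generic running reward there are no singular points**, provided that one of the following holds:

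- the dimension is arbitrary, and the Bellman operator has a locally Hölder derivative in the Hessian variable (Assumption (A));
- $d\le3$, with no further condition on the compact action space.

The first case includes all problems in which only the drift and the reward are controlled. It also includes affine control of the covariance and the drift with a strongly concave reward. For a single action it gives a form of Schaeffer's conjecture in all dimensions. Here "generic" means outside a meagre set which is also shy in the sense of [13]. For $d\ge4$ we use several parameters, so we do not recover the one-parameter statements of [7, 12, 14].

Some ingredients have known sources. Varying a constant running reward is the device behind the Gittins index [20], and our coupling is the one used for semiconvexity in Krylov [15]. Lemma 4 and Proposition 1 follow the idea of [18] that the defect of convexity limits the drift of the approximating quadratics. Weighted positivity through the Mellin transform appears in Eilertsen [6], and a related frequency gap in Franceschini and Savin [9].

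Sections 1 and 2 describe the problem. Section 3 gives an inequality obtained by mixing starting points. Section 4 classifies the boundary points. Section 5 shows that suitable perturbations of the reward cannot leave a singular point in place. Section 6 counts parameters and proves the main theorem.

## 1. Controlled Diffusion Processes

Let the action space $G$ be a compact metric space. For $\gamma\in G$ and $x\in R^d$, let $\sigma^\gamma(x)$ be a $d\times d$ matrix, $b^\gamma(x)$ a vector and $C^\gamma(x)$ a number. Throughout the paper we assume (i) to (iii):

(i) $\sigma$, $b$, $C$ and their $x$-derivatives up to order two are bounded and continuous on $G\times R^d$.

(ii) $a^\gamma=\frac12\sigma^\gamma\sigma^{\gamma*}$ is uniformly positive definite.

(iii) $f\in C_b^4(R^d)$ and $\alpha>0$.

A strategy consists of a progressively measurable $G$-valued process $\gamma_t$ and a stopping time $\tau\le\infty$. The state obeys
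$$dX_t=\sigma^{\gamma_t}(X_t)\,dW_t+b^{\gamma_t}(X_t)\,dt .$$
We put $B^\gamma=\operatorname{tr}(a^\gamma D^2)+b^\gamma\cdot D-\alpha$.

The letters $N$ and $c$ denote positive constants which may change from line to line. $B_r$ is the ball of radius $r$ about $0$. We write $x=(x',x_d)$ and
$$\|v\|_{q,r}=\Big(|B_r|^{-1}\int_{B_r}|v|^q\Big)^{1/q}.$$

We use Krylov's estimate and Itô's formula for $C^{1,1}$ functions [15, Chapter 2], and the standard elliptic theory of [4, 11]. In particular, let $\mathcal M^\pm$ be Pucci's operators. There is $q\in(0,1)$ such that
$$\|v\|_{q,r/2}\le N\big(\inf_{B_{r/2}}v+r^2\|h\|_{d,r}\big)\quad\text{if } v\ge0,\ \mathcal M^-(D^2v)\le h \text{ in }B_r, \tag{1}$$
$$\sup_{B_{r/2}}v\le N\big(\|v^+\|_{q,r}+r^2\|h\|_{d,r}\big)\quad\text{if } \mathcal M^+(D^2v)\ge -h \text{ in }B_r. \tag{2}$$
Bounded lower order terms are allowed in these estimates.

## 2. Optimization Problems

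The optimal reward function is
$$V(x)=\sup E_x\Big[\int_0^\tau e^{-\alpha t}C^{\gamma_t}(X_t)\,dt+e^{-\alpha\tau}f(X_\tau)\Big],$$
where the supremum is over all strategies. Put $u=V-f$ and $g^\gamma=B^\gamma f+C^\gamma$. Then
$$u(x)=\sup E_x\int_0^\tau e^{-\alpha t}g^{\gamma_t}(X_t)\,dt\ \ge0,\qquad K=\{u=0\}.$$
We define
$$F(M,p,x)=\sup_\gamma\{\operatorname{tr}(a^\gamma(x)M)+b^\gamma(x)\cdot p+g^\gamma(x)\},$$
$$F[v]=F(D^2v,Dv,x)-\alpha v,\qquad F_z(M)=F(M,0,z).$$
Let $\mathcal Q$ be the set of polynomials $p$ of degree at most two with $F_0(D^2p)=0$. The following facts are known.

**LEMMA 1.** (i) *$u$ has a finite $C^{1,1}(R^d)$ norm, bounded in terms of the data, and is $C^2$ outside $K$. It satisfies $\max\{F[u],-u\}=0$ a.e., and $F_z(0)\le0$ for $z\in K$.*

(ii) *Let $0\in K$, $R\le1$ and $\delta\ge0$. The problem*
$$\max\{F[v]+\delta,-v\}=0\ \text{ in }B_{2R},\qquad v=u\ \text{ on }\partial B_{2R}$$
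*has a unique continuous, locally $C^{1,1}$ solution $u^\delta$. It is convex and nondecreasing in $\delta$. Moreover $u\le u^\delta\le u+N\delta R^2$, and $|D^2u^\delta|\le N(1+\delta)$ in $B_R$.*

(iii) *Let $0\in K$, $p\in\mathcal Q$ and $|D^2p|\le N$. If $u>0$ in $B_s(y)\subset B_r$ with $r\le1$, then*
$$|D^2u(y)-D^2p|\le N\big(s^{-2}\sup_{B_s(y)}|u-p|+r\big).$$

Bellman's equation is treated in [15]. The $C^{1,1}$ bounds follow as in [16]: Harnack's inequality gives quadratic growth away from the zero set, and the interior Hölder estimate for second derivatives [4, Theorem 8.1] applies outside that set. The same estimate for $u-p$ gives (iii). The remaining assertions of (ii) follow from the comparison principle.

**DEFINITION.** (i) A point $z\in\partial K$ is *regular* if $K$ is, near $z$, one side of a $C^1$ hypersurface and
$$u(z+x)=\tfrac k2\,(\nu\cdot x)_+^2+o(|x|^2),$$
where $k>0$ and $\nu$ is the outer normal of $K$.

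(ii) A point $z\in\partial K$ is *singular* if
$$u(z+x)=\tfrac12\,x\cdot Ax+o(|x|^2)$$
for a matrix $A\ge0$ with $F_z(A)=0$. Its *rank* is the rank of $A$.

## 3. A Mixing Inequality

Let $0\in K$ and $R\le1$, and let $u^\delta$ be as in Lemma 1. Let $m(R)$ be $R$ plus the least $m\ge0$ such that $D^2u\ge-mI$ a.e. in $B_R$. Note that $|Du|\le NR$ in $B_R$. We put
$$\Lambda_R=N_0\,m(R)R^{-2},$$
where $N_0$ is a large constant depending only on the data.

**LEMMA 2.** (i) *Let $x_1,x_2,x_3\in B_{R/2}$, $\lambda_i\ge0$, $\sum\lambda_i=1$ and $\delta_i\ge0$. Put $\bar x=\sum\lambda_ix_i$ and $v=\sum\lambda_i|x_i-\bar x|^2$. If $\sum\lambda_i\delta_i\ge\Lambda_Rv$, then*
$$u(\bar x)\le\sum\lambda_iu^{\delta_i}(x_i).$$

(ii) *Let $0<\eta<1/4$ and $m'\ge0$. If $D^2u\ge-m'I$ a.e. in $B_R\cap\{|x_d|>\eta R\}$, then*
$$m(R/4)\le N\big(m'+\eta^2m(R)+R\big).$$

PROOF. We may assume $v>0$. Take an $\varepsilon$-optimal strategy $(\gamma_t,\tau)$ for $\bar x$. Let $X$ and $X^i$ start at $\bar x$ and $x_i$, with the same control and the same Wiener process. Put $\xi^i=X^i-X$ and
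$$\Phi_t=\frac1v\sum\lambda_i|\xi^i_t-\xi^i_0|^2+\frac1{v^2}\Big|\sum\lambda_i\xi_t^i\Big|^2+\frac4{R^2}\Big(|X_t-\bar x|^2+\sum|X^i_t-x_i|^2\Big).$$
Then $\Phi_0=0$. Let $\theta$ be the first time at which $\Phi=1$. Up to $\theta$ all the processes stay in $B_R$, and
$$\sum\lambda_i|\xi^i|^2\le4v,\qquad \Big|\sum\lambda_i\xi^i\Big|\le v .$$
By Taylor's formula, $|\sum\lambda_ik(X^i)-k(X)|\le Nv$ for $k=\sigma^\gamma,b^\gamma,g^\gamma$. Hence the drift of $\Phi$ is at most $NR^{-2}$. For every stopping time $\rho\le\theta$ this gives
$$E[e^{-\alpha\rho}\Phi_\rho]\le NR^{-2}E\int_0^\rho e^{-\alpha t}dt. \tag{3}$$
Up to $\theta$ we also have
$$J:=u(X)-\sum\lambda_iu(X^i)\le Nm(R)v .$$

We know that $B^\gamma u^\delta+g^\gamma+\delta\le0$ and $u^\delta\ge u\ge0$. Apply Itô's formula to $u(X)$ between $\rho\wedge\tau$ and $\tau$, and to $u^{\delta_i}(X^i)$ up to $\rho\wedge\tau$. We obtain
$$u(\bar x)-\sum\lambda_iu^{\delta_i}(x_i)\le\varepsilon+\Big(Nv-\sum\lambda_i\delta_i\Big)E\int_0^{\rho\wedge\tau}e^{-\alpha t}dt+E[e^{-\alpha\rho}J_\rho;\ \rho<\tau]. \tag{4}$$
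Take $\rho=\theta$. By (3) at the time $\theta\wedge\tau$, the last term is at most
$$Nm(R)R^{-2}v\,E\int_0^{\theta\wedge\tau}e^{-\alpha t}dt .$$
Letting $\varepsilon\to0$ proves (i).

For (ii) take $\bar x\in B_{R/4}$ and the two points $\bar x\pm\xi$, with weights $1/2$, $|\xi|\le\eta R/4$ and $\delta_i=0$. Let $\rho$ be the smaller of $\theta$ and the first time at which $|X\cdot e_d|\ge2\eta R$. Nondegeneracy gives $E\rho\le N\eta^2R^2$, so (3) gives $E[e^{-\alpha\rho};\rho=\theta]\le N\eta^2$. On $\{\rho<\theta\}$ we have $J_\rho\le N(m'+R)v$. Now (4) bounds the second differences of $u$ from below, which proves (ii). ∎

## 4. Bellman's Equation on the Stopping Boundary

Let $0\in\partial K$. We consider the condition
$$u^\delta(y)>0\quad\text{whenever } |y|<R/4\text{ and }\delta>\Lambda_R|y|^2. \tag{$P_R$}$$

**LEMMA 3.** *If $F_0(0)<0$ and $(P_R)$ fails for some $R\le1$, then $0$ is regular.*

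PROOF. Let $u^\delta(y)=0$ with $|y|<R/4$, and choose $\delta'$ with $\delta>\delta'>\Lambda_R|y|^2$. For $y'$ near $y$ consider
$$u^\delta(x+y-y')+N'|y-y'|\,|x-y'|^2\quad\text{in } B_{R/4}(y').$$
If $N'$ is large and then $|y-y'|$ is small, this is a nonnegative supersolution for the parameter $\delta'$, and it exceeds $u^{\delta'}$ on the boundary. Hence $u^{\delta'}$ vanishes near $y$. In particular $y\ne0$.

Apply Lemma 2(i) to a point $x$ near $0$, with parameter $0$, and to the point $x+e$ with $e$ near $y$, with parameter $\delta'$. We get
$$u(x+\lambda e)\le(1-\lambda)u(x),\qquad 0\le\lambda\le1 .$$
So $y\cdot Du\le0$ near $0$, and there $K$ is the epigraph of a Lipschitz function in the direction $y$.

Next let $x_1,x_2\in K$ be near $0$, and put $x=(1-t)x_1+tx_2$ with $0\le t\le1$. Apply the lemma to $x_1$, $x_2$ and $x+y$, with weights $(1-\lambda)(1-t)$, $(1-\lambda)t$ and $\lambda$. Here $v\le t(1-t)|x_1-x_2|^2+\lambda|y|^2$. Thus
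$$x+N't(1-t)|x_1-x_2|^2y\in K,$$
and the Lipschitz function is semiconvex. Therefore $K$ has at $0$ a convex tangent cone $\mathcal K$ with nonempty interior. We may suppose that $\mathcal K\subset\{x_d\le0\}$.

Let $u_0$ be any subsequential limit of $r^{-2}u(rx)$ as $r\to0$. It vanishes on $\mathcal K$ and solves $F_0(D^2u_0)=0$ outside, so $u_0\not\equiv0$. The function $w=-y\cdot Du_0$ is nonnegative, not identically zero, and at most $N|x|$. It solves a linear uniformly elliptic equation outside $\mathcal K$. By Hopf's lemma,
$$k(r)=\inf_{B_r\cap\{x_d>0\}}w/x_d\in(0,N].$$

Suppose that $\mathcal K$ is not a half-space. Then some point $e$ with $|e|=1/2$ of the plane $\{x_d=0\}$ lies outside $\mathcal K$. Harnack's inequality gives $w\ge ck(r)r$ in $B_{cr}(re)$. Hence $w-k(r)x_d\ge ck(r)r$ on a ball of radius $c'r$ in the upper half-ball. Harnack's inequality and Hopf's lemma now give $k(r/2)\ge(1+c)k(r)$ for all $r$, which is impossible. So $\mathcal K=\{x_d\le0\}$.

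The same argument applies at all nearby boundary points. A semiconvex function which is differentiable everywhere is $C^1$, so $\partial K$ is $C^1$ near $0$.

Finally apply Krylov's boundary Hölder estimate [11, Theorem 9.31] to the bounded ratio $\partial_du_0/x_d$ on large half-balls. It shows that the ratio is constant. Thus $u_0=\frac k2(x_d)_+^2$, where $k>0$ is the unique root of $F_0(k\,e_d\otimes e_d)=0$. ∎

Put $\mathcal E(r)=r^{-2}\inf_{p\in\mathcal Q}\|u-p\|_{q,r/2}$.

**LEMMA 4.** *If $(P_R)$ holds, then $0$ is singular, and $p=\frac12x\cdot Ax$ satisfies*
$$R^{-2}\|u-p\|_{q,R/8}\le N\big(\mathcal E(R/4)+m(R)\big). \tag{5}$$

PROOF. For $r\le R/4$ put
$$h_r=u^{\Lambda_Rr^2},\qquad M(r)=r^{-2}\sup_{B_r}(h_r-u),\qquad \eta(r)=r+\Lambda_Rr^2 .$$
By convexity in $\delta$, the function $r^{-2}(h_r-u)$ is nondecreasing in $r$. So $M$ is nondecreasing, and $0\le M\le Nm(R)$.

By $(P_R)$ we have $h_r>0$ in $B_r$. Also $0\le h_r\le Nr^2$ in $B_{2r}$, so $|Dh_r|\le Nr$ in $B_r$. Hence
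$$|F_0(D^2h_r)|\le N\eta(r),\qquad F_0(D^2u)\le Nr\quad\text{in }B_r .$$
Let $\rho\le1/8$. Applying (1) to the nonnegative function $u-h_r+r^2M(r)$, we get
$$\|u-h_r+r^2M(r)\|_{q,r/2}\le Nr^2\Delta(r),\qquad \Delta(r)=M(r)-M(\rho r)+\eta(r).$$
Let $h$ solve $F_0(D^2h)=0$ in $B_r$, with boundary values $h_r-r^2M(r)$. By comparison, $\|u-h\|_{q,r/2}\le Nr^2\Delta(r)$.

By (2) and the Evans–Krylov estimate, $h$ differs in $B_{\rho r}$ from its second order Taylor polynomial by at most $N\rho^{2+c}r^2(\mathcal E(r)+\Delta(r))$. This polynomial belongs to $\mathcal Q$. For a fixed small $\rho$ we conclude that
$$\mathcal E(\rho r)\le\tfrac12\mathcal E(r)+N\Delta(r).$$
For $r_j=\rho^jR/4$ the terms containing $M$ telescope. Therefore
$$\sum_j\mathcal E(r_j)\le N\big(\mathcal E(R/4)+m(R)\big).$$

Minimizing polynomials at two consecutive scales differ in $B_{r_j}$ by at most $Nr_j^2(\mathcal E(r_j)+\mathcal E(r_{j+1}))$. So they converge to some $p\in\mathcal Q$ with
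$$\|u-p\|_{q,r_j/2}\le Nr_j^2\sum_{i\ge j}\mathcal E(r_i).$$
The functions $r^{-2}u(rx)$ are nonnegative, locally bounded and locally equi-Lipschitz. Hence $p$ is a nonnegative quadratic form and $u-p=o(|x|^2)$. ∎

**THEOREM 1.** *Every point of $\partial K$ is either regular or singular. At a singular point of positive rank, taken as the origin, $(P_R)$ holds for all $R\le1$.*

PROOF. If $F_0(0)<0$, apply Lemmas 3 and 4. If $F_0(0)=0$, then $|F_0(D^2u)|\le Nr$ a.e. in $B_r$. Harnack's inequality gives $u=O(|x|^3)$, so $0$ is singular of rank zero. ∎

For higher dimensions we need one more assumption.

**ASSUMPTION (A).** $F(M,p,x)$ is differentiable in $M$, and $D_MF$ is locally Hölder continuous in $(M,p,x)$.

REMARK. Assumption (A) holds if $\sigma$ does not depend on the action. It also holds if $G$ is a compact convex set in a Euclidean space, $a^\gamma$ and $b^\gamma$ are affine in $\gamma$, and $C^\gamma$ is uniformly strongly concave in $\gamma$. Indeed the maximizing action $\gamma^*$ is then unique and locally $\frac12$-Hölder in $(M,p,x)$, and $D_MF=a^{\gamma^*}$. Entropy-regularized control with finitely many actions is an example.

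**PROPOSITION 1.** *Let Assumption (A) hold. If $0$ is singular of rank one, then $u=\frac12x\cdot Ax+O(|x|^{2+c})$ for some $c>0$.*

PROOF. After a linear change of variables, $DF_0(A)=I$ and $p=\frac12x\cdot Ax$ is a multiple of $x_d^2$. Put
$$\omega(r)=\sup_{\rho\le r}\Big(\rho^{-2}\sup_{B_\rho}|u-p|+m(\rho)\Big).$$
Lemmas 1(iii) and 2(ii) give $m(0+)\le N\eta^2m(0+)$ for every small $\eta$. Hence $\omega(0+)=0$.

It suffices to find $j>1$ such that $\omega(r)\le\frac12\omega(jr)$ for all small $r$. If there is none, choose $r_j\le j^{-2}$ with $\omega(jr_j)\le2\omega_j$, where $\omega_j=\omega(r_j)$. Choose $\rho_j\le r_j$ at which the expression defining $\omega$ is at least $\omega_j/2$. Since $m(r)\ge r$, we have $\rho_j=o(\omega_j)$. The functions
$$v_j(x)=(u-p)(\rho_jx)/(\rho_j^2\omega_j)$$
satisfy $|v_j|\le2|x|^2$ in $B_j$.

Their second derivatives in directions parallel to $\{x_d=0\}$ are at least $-2$. Convexity of $F_0$ gives $\Delta v_j\le o(1)$ locally, so $\partial_{dd}v_j\le N$. Thus they are locally equi-Lipschitz, and a subsequence converges to a superharmonic function $v$ which is nonnegative on $\{x_d=0\}$. Near a point where $x_d\ne0$ or $v>0$, we have $u(\rho_jx)>0$ for large $j$. There $v$ is harmonic, because $F_0(A+\omega_jM)/\omega_j\to\operatorname{tr}M$.

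So $v$ is a global solution of the thin obstacle problem with $|v|\le2|x|^2$. Such a solution is a harmonic quadratic form. Indeed its odd part is harmonic, and its even part is homogeneous of degree two by Almgren's formula, hence a harmonic polynomial [10, Chapter 1].

Consequently $p+\omega_jv$ is within $o(\omega_j)$ of a member of $\mathcal Q$. Its Hessian is at least $-N\omega_j^2I$, since $v\ge0$ on the plane. Thus $\mathcal E(2\rho_j)=o(\omega_j)$. By Lemma 1(iii), $D^2u\ge-o(\omega_j)I$ in $B_{32\rho_j}\cap\{|x_d|>\eta\rho_j\}$ for each $\eta>0$. Lemma 2(ii) then gives $m(8\rho_j)=o(\omega_j)$.

Now (5) with $R=8\rho_j$ gives $v=0$. Both terms in the definition of $\omega$ are therefore $o(\omega_j)$ at the radius $\rho_j$. This contradicts the choice of $\rho_j$. ∎

## 5. Differences of Reward Functions

In this section $d\ge3$. The letter $L$ denotes an operator $\operatorname{tr}(aD^2)+b\cdot D-\alpha'$ with $\alpha'\ge0$, bounded measurable coefficients and fixed ellipticity bounds. The difference $w$ of two optimal reward functions satisfies $w(Lw+h)\ge0$, where $h$ is the difference of the running rewards. We show that for suitable $h$ such a function cannot be too flat at the origin.

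Let $S$ be the upper half of the unit sphere. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(S)$, and put
$$\mathcal A(Y,Y')=\langle\nabla Y,\nabla Y'\rangle-2d\langle Y,Y'\rangle,\qquad \mathcal A(Y)=\mathcal A(Y,Y).$$
If $x=e^t\omega$ and $y(x)=e^{2t}Z(t,\omega)$, then
$$\Delta y=Z_{tt}+(d+2)Z_t+(\Delta_S+2d)Z .$$

**LEMMA 5.** *Let $Z$ be locally $W^{1,2}$ on $R\times\bar S$. Suppose that $Z\to0$ as $t\to-\infty$ and $Z\to Z_\infty=\omega_d\,(e\cdot\omega')$ as $t\to\infty$, exponentially in the local $W^{1,2}$ norm. Suppose also that*
$$\Big|\int\{\langle Z_t,\zeta_t\rangle-(d+2)\langle Z_t,\zeta\rangle+\mathcal A(Z,\zeta)\}\,dt\Big|\le\int\eta(t)\big(\|\zeta_t\|+\|\nabla\zeta\|+\|\zeta\|\big)dt$$
*for all test functions $\zeta$ vanishing on $R\times\partial S$. Then*
$$\int\big(\|Z_t\|^2+\mathcal A(Z)\big)dt\ge c\int\|Z_t\|^2dt+(d+2)\|Z_\infty\|^2-N\int\big(\eta^2+\eta\|Z\|\big)dt .$$

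PROOF. Expand $Z$ in spherical harmonics of $\omega'/|\omega'|$, and let $j$ denote their degree. The components are orthogonal for all the forms involved. For $j\ge2$ the Neumann eigenvalues are at least $2d$, so $\mathcal A\ge0$. It remains to treat a single component with $j=0$ or $j=1$.

*A frequency inequality.* In this component the regular solution of $\Delta_SY+\beta(\beta+d-2)Y=0$ has the profile
$$\sin^j\vartheta\ {}_2F_1\Big(\tfrac{j-\beta}2,\tfrac{j+\beta+d-2}2;\,j+\tfrac{d-1}2;\,\sin^2\vartheta\Big),$$
where $\vartheta$ is the angle from the pole. By Gauss's connection formula and the reflection formula, the ratio of its outer normal derivative to its value on $\partial S$ is
$$\mathfrak m=2\tan\frac{\pi(j-\beta)}2\ \mathfrak g\Big(\frac{\beta+1-j}2\Big)\,\mathfrak g\Big(\frac{\beta+j+d-2}2\Big),\qquad \mathfrak g(s)=\frac{\Gamma(s+\frac12)}{\Gamma(s)} .$$
Let $\beta=2+i\tau$ with $\tau>0$. The tangent equals $-i\tanh(\pi\tau/2)$ for $j=0$ and $-i\coth(\pi\tau/2)$ for $j=1$. For $s,t>0$,
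$$\arg\mathfrak g(s+it)=\sum_{n\ge0}\Big(\arctan\frac t{s+n}-\arctan\frac t{s+n+1/2}\Big)\in\Big(0,\frac\pi2\Big),$$
and this is at least $ct$ for bounded $t$. Hence $\operatorname{Re}\mathfrak m\ge c\tau|\mathfrak m|$ for $\tau^2\le4d$. Green's formula reads
$$\tau^2\|Y\|^2+\mathcal A(Y)-i(d+2)\tau\|Y\|^2=\mathfrak m\int_{\partial S}|Y|^2 .$$
Comparing real and imaginary parts, we get
$$\tau^2\|Y\|^2+\mathcal A(Y)\ge c\tau^2\|Y\|^2. \tag{6}$$
For $\tau^2>4d$ this is trivial, and for $\tau<0$ it follows by conjugation.

*The case $j=0$.* The Dirichlet eigenvalues are $n(n+d-2)$ with $n$ odd. They differ from $\beta(\beta+d-2)$ by at least $c(n^2+\tau^2)$. So the Fourier transform in $t$ gives $Z=Z^0+Z^1$, where $Z^0$ solves the homogeneous equation, $Z^1$ vanishes on $R\times\partial S$, and $\|Z^1\|_{W^{1,2}}^2\le N\int\eta^2$. We apply (6) to $Z^0$ by Plancherel's theorem. By the equation for $Z^0$, the cross term equals $2(d+2)\int\langle Z^0_t,Z^1\rangle dt$. It is absorbed by Young's inequality.

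*The case $j=1$.* The solution $Y_2$ for $\beta=2$ is a multiple of $\omega_d\omega_i$ and vanishes on $\partial S$. Normalize the solutions by $\|Y_2\|=1$ and $\langle Y_\beta,Y_2\rangle=1$, and put $\dot Y=\partial_\beta Y_\beta|_{\beta=2}$. For $\zeta$ vanishing on $\partial S$,
$$\mathcal A(Y_\beta,\zeta)=(\beta-2)(\beta+d)\langle Y_\beta,\zeta\rangle,\qquad \mathcal A(\dot Y,\zeta)=(d+2)\langle Y_2,\zeta\rangle .$$
So the left side of (6) is $\tau^2(\mathcal A(\dot Y)-1)+O(\tau^3)$, and we conclude that $\mathcal A(\dot Y)>1$.

The functional $\mathcal A(\cdot,Y_2)$ is a nonzero multiple of the boundary value. Thus any $Y\perp Y_2$ can be written as $s\dot Y+\zeta$, where $s=\mathcal A(Y,Y_2)/(d+2)$, and $\zeta\perp Y_2$ vanishes on $\partial S$. Then $\mathcal A(\zeta)\ge0$ and $\mathcal A(\dot Y,\zeta)=0$. Hence
$$\mathcal A(Y)\ge\mathcal A(\dot Y)\,(d+2)^{-2}\mathcal A(Y,Y_2)^2. \tag{7}$$

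Write $Z=\lambda(t)Y_2+Z^\perp$ with $Z^\perp\perp Y_2$, and put $k(t)=\mathcal A(Z,Y_2)$. The equation gives
$$\lambda''+(d+2)\lambda'=k+h_0+h_1',\qquad |h_0|+|h_1|\le N\eta .$$
By Plancherel's theorem, $\|\lambda'\|_{L^2}\le(d+2)^{-1}\|k\|_{L^2}+N\|\eta\|_{L^2}$. Multiplication by $\lambda$ gives
$$2\int\lambda k\ge-2\int\lambda'^2+(d+2)\lambda(\infty)^2-N\int\eta\,(|\lambda|+|\lambda'|).$$
Since $\mathcal A(Z)=2\lambda k+\mathcal A(Z^\perp)$, the assertion follows from (7) and $\mathcal A(\dot Y)>1$. ∎

**LEMMA 6.** *Let $v\in C^{1,1}(\bar B_4)$ and $Lv\ge k$ a.e. Suppose that $\|a-I\|_{2d,4}+\|b\|_\infty+\alpha'\le\beta\le1$. Then for $0\le\zeta\in C_c^\infty(B_4)$,*
$$\int v\Delta\zeta\ge\int k\zeta-N\beta^{1/3}\big(\|v\|_\infty+\|k\|_{2d,4}\big)\|\zeta\|_{C^4}.$$

PROOF. Normalize the last two factors to be $1$, and put $\lambda=\beta^{-1/3}$. Solve $\lambda\bar v-\Delta\bar v=\lambda v-k$ with $\bar v=1$ on $\partial B_4$. Then $\|\bar v\|_{L^{2d}}\le N$ and $\|\bar v\|_{W^{2,2d}}\le N\lambda$. We have $(L-\lambda)(v-\bar v)\ge-(L-\Delta)\bar v$, so the Aleksandrov estimate gives $v-\bar v\le N\lambda\beta$. Thus $\Delta\bar v\ge k-N\lambda^2\beta$. Finally,
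$$\int(\bar v-v)\Delta\zeta=\lambda^{-1}\int(\bar v\Delta^2\zeta-k\Delta\zeta)=O(\lambda^{-1}).\qquad∎$$

Fix a smooth radial cutoff $\chi$ which equals $1$ on $B_1$ and is supported in $B_2$. We distinguish two cases.

*Case I.* Here $\Pi=\{x_{d-1}=x_d=0\}$ and $\kappa=0$. The parameter $\ell$ is an affine function of $x$, and $\Psi_\ell=-\Delta(\chi\ell)$. The space of parameters has dimension $d+1$.

*Case II.* Here $\Pi=\{x_d=0\}$ and $0<\kappa\le1$. The parameter $\ell=(\ell_+,\ell_-)$ is a pair of affine functions of $x'$, and
$$\Psi_\ell=-\Delta\frac{|x_d|\,\ell_\pm(x')}{1+|x|^4}\quad\text{on }\{\pm x_d>0\}.$$
The space of parameters has dimension $2d$. The function $\Psi_\ell$ is Lipschitz on $R^d$, and $|\Psi_\ell|\le N|\ell|\min(|x|^3,|x|^{-4})$.

**PROPOSITION 2.** *In either case, given $N_1$, there are $T>1$ and $\varepsilon>0$ with the following property. There are no $L$, bounded $h$, $w\in C^{1,1}(B_{16T})$ and $\ell$ with $|\ell|=1$ which satisfy (a) to (d) for all $r\le16T$:*

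(a) *$w(Lw+h)\ge0$ a.e., and $|b|+\alpha'\le\varepsilon$.*

(b) *$Lw+h=0$ and $|a-I|\le\varepsilon r^\kappa$ a.e. in $\{x\in B_r:\operatorname{dist}(x,\Pi)>\varepsilon r^{1+\kappa}\}$.*

(c) *$\|h-\Psi_\ell\|_{2d,r}\le\varepsilon r^\kappa$.*

(d) *$|w|\le N_1(1+|x|)^{-1/2}$, and $w=O(|x|^{2+\kappa})$ at the origin.*

No bound is imposed on the constant in the last condition.

PROOF IN CASE I. Suppose that $w_j$ are such functions, with $T_j\to\infty$ and $\varepsilon_j\to0$. The numbers
$$M_j=\sup_{r\le1}r^{-3/2}\sup_{B_r}|w_j|$$
are finite. Suppose that $M_j\to\infty$ along a subsequence, and choose nearly maximizing radii $r_j$. Then $r_j\to0$. The functions $w_j(r_jx)/(M_jr_j^{3/2})$ are bounded by $|x|^{3/2}$ in $B_{1/r_j}$. By (b) and (c), a subsequence converges locally uniformly outside $\Pi$ to a harmonic function. The set $\Pi$ is removable, so the limit is an entire harmonic function bounded by $|x|^{3/2}$. It is therefore zero. By (a), estimate (2) applies to the absolute values, so the convergence is uniform in $B_1$. This contradicts the choice of $r_j$.

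So $M_j$ is bounded. A subsequential limit $w$ of $w_j$ satisfies $\Delta w=\Delta(\chi\ell)$ with $|\ell|=1$, and vanishes at infinity. Hence $w=\chi\ell$. This contradicts $w=O(|x|^{3/2})$.

PROOF IN CASE II. We choose $\varepsilon$ after $T$, and write $N_T$ for constants which may depend on $T$. Put
$$\mu(r)=(\varepsilon r^\kappa)^{1/(20d)},\qquad H(r)=1+r^{-2}\sup_{B_{4r}}|w|,\qquad M=\sup_{r\le1}r^{\kappa/(60d)}H(r)<\infty .$$
The letter $\mathcal R$ stands for quantities of the form
$$\mathcal R=N_T\,\varepsilon^{1/(20d)}M^2+N/T .$$
The sum of $N_T\,\mu(r)H(r)^2$ over dyadic $r\le4T$ is bounded by such a quantity.

*Step 1: removal of a thin layer.* Let $\Theta_\pm(x)=x\pm2\mu(|x|)|x|e_d$ on $\{\pm x_d>0\}$. Let $\Omega$ be the union of the two images, and put $\bar w=w\circ\Theta_\pm$. Then $|D\Theta_\pm-I|\le N\mu$, and $|x_d|>\mu(|x|)|x|$ in $\Omega$. The complement of $\Omega$ occupies a fraction at most $N\mu(r)$ of $B_r$.

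For the local estimates which follow, fix $r$, replace $w$ by $r^{-2}w(rx)$, and work on an annulus of unit size. By (b), (c) and the interior $W^{2,2d}$ estimate, we have on $\Omega$
$$|Dw|\le N_T\mu^{-1}H,\qquad \|D^2w\|_{L^2}\le N_T\mu^{-2}H,\qquad\|\Delta w+\Psi_\ell\|_{L^2}\le N_T\mu H .$$
By (a),
$$L(w^2)\ge2(Dw\cdot aDw)1_\Omega-2wh .$$
Lemma 6 applies with $\beta=N_T\mu^{10}$. For test functions $\zeta\ge0$ on the annulus with $\|\zeta\|_{C^4}\le N_T$, it gives
$$\int_\Omega|Dw|^2\zeta-\frac12\int w^2\Delta\zeta-\int w\Psi_\ell\zeta\le N_T\mu H^2. \tag{8}$$
In particular $\|D\bar w\|_{L^2}\le N_TH$. By (8) and (d), this norm also tends to zero like a power of $r$.

A change of variables now shows that (8) holds for $\bar w$, with integration over the two half-spaces. It also gives, in each half-space,
$$\Delta\bar w+\Psi_\ell=h_0+\operatorname{div}h_1,\qquad\|h_0\|_{L^2}+\|h_1\|_{L^2}\le N_T\mu H. \tag{9}$$

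We return to the original scale. Put
$$\rho_2=|x|^{-d-2},\quad\rho_0=|x|^{2-d},\quad\rho=\rho_2+\rho_0,\quad\chi_T=\chi(\cdot/T),\quad v=\chi_T\bar w .$$
Sum (8) for $\bar w$ over a dyadic partition of $\rho\chi_T^2$, and integrate by parts. The weights are radial, so no term arises on $\Pi$. We use the identity
$$Dv\cdot D(v\rho)-D\bar w\cdot D(\bar w\rho\chi_T^2)=\bar w^2D\chi_T\cdot D(\chi_T\rho).$$
By (d), the terms caused by the cutoff are $O(1/T)$. We obtain
$$I_++I_-\le\mathcal R,\qquad I_\pm=\int_{\{\pm x_d>0\}}\big(Dv\cdot D(v\rho)-v\Psi_\ell\rho\big). \tag{10}$$

*Step 2: a lower bound.* Consider the upper half-space, and write $\ell$ for $\ell_+$. Put
$$k_0=\frac{x_d\ell}{1+|x|^4},\qquad k_2=x_d\ell-k_0,\qquad y=v+k_2=e^{2t}Z .$$
Then $\Delta k_2=-\Delta k_0=\Psi_\ell$ and $k_2\rho_2=k_0\rho_0$. The last identity makes the terms on $\Pi$ cancel in Green's formula, so
$$I_+=\int Dy\cdot D(v\rho_2)+\int D(v-k_0)\cdot D(v\rho_0).$$
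Substitute $v=y-k_2$ in the first integral and $v=(v-k_0)+k_0$ in the second. Over large half-balls,
$$I_+=\int Dy\cdot D(y\rho_2)+\int D(v-k_0)\cdot D\big((v-k_0)\rho_0\big)-\int D(x_d\ell)\cdot D(k_2\rho_2).$$
Here $Z_\infty=\omega_d(D\ell\cdot\omega')$. As the radius tends to infinity, the three integrals tend respectively to
$$\int\big(\|Z_t\|^2+\mathcal A(Z)\big)dt-\frac{d-2}2\|Z_\infty\|^2,\qquad\int|D(v-k_0)|^2\rho_0,\qquad2\|Z_\infty\|^2 .$$
For the second limit we used that $\rho_0$ is harmonic and that $v-k_0$ vanishes at $0$ and at infinity.

Lemma 5 applies to $Z$. The error $\Delta y$ consists of (9), of cutoff terms of size $O(T^{-5/2})$ on $T<|x|<2T$, and of $(1-\chi_T)\Psi_\ell$. Hence $\int(\eta^2+\eta\|Z\|)dt\le\mathcal R$. We argue in the same way in the lower half-space and use (10). On each side we get
$$c\int\|Z_t\|^2dt+\frac{d+2}2\|Z_\infty\|^2+\int|D(y-x_d\ell)|^2\rho_0\le\mathcal R. \tag{11}$$

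*Step 3: conclusion.* By (d) and (11), $\|Z(t)\|\le N+(|t|\mathcal R)^{1/2}$ for $t\le0$. Apply (2) to $|w|$, and estimate the contribution of the thin layer by the supremum. For $r\le1/16$ this gives
$$H(r)\le N+N(\mathcal R|\log r|)^{1/2}+N\mu(1)^{1/2}H(2r).$$
Multiply by $r^{\kappa/(60d)}$ and take the supremum. If $\varepsilon$ is small in terms of $T$, the multiples of $M$ on the right are absorbed, and $M\le N$. So $\mathcal R$ is as small as we please when $T$ is large and then $\varepsilon$ is small.

By (11), $|D\ell|^2\le N\mathcal R$. On the half-annulus $1<|x|<2$, the function $y-x_d\ell$ is within $N\mathcal R^{1/2}$ of a constant $c_0$ in $W^{1,2}$. Also $x\cdot Dy-2y=|x|^2Z_t$ has $L^2$ norm at most $N\mathcal R^{1/2}$ there. Therefore $\|x_d\ell(0)+2c_0\|_{L^2}\le N\mathcal R^{1/2}$, and so $|\ell(0)|^2\le N\mathcal R$. These bounds hold for both $\ell_+$ and $\ell_-$, which contradicts $|\ell|=1$. ∎

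The next lemma will supply the decay required in (d).

**LEMMA 7.** *There is $c_1>0$ with the following property. Let $L$ be defined on $R^d$ with $\alpha'=\alpha$. Let $R\le r_0\le c_1$, and suppose that $\|a-I\|_{d,r}\le c_1$ for $r\le r_0$. Let $\psi$ vanish outside $B_{r_0}$ and satisfy $|\psi|\le(1+|x|/R)^{-3}$. If $w$ has finite $C^{1,1}$ norm and $w(Lw+\psi+e)\ge0$ a.e., then in $B_{r_0}$*
$$|w|\le NR^2(1+|x|/R)^{-1/2}+N(r_0)R^{5/2}+\|e\|_\infty/\alpha,$$
*where the first constant $N$ is independent of $r_0$.*

PROOF. Let $X$ be any weak solution of the stochastic equation with the coefficients of $L$ [15, Theorem 2.6.1]. Itô's formula up to the first zero of $w$ gives
$$|w(x)|\le E_x\int_0^\infty e^{-\alpha t}|\psi+e|(X_t)\,dt .$$

Let $S_j$ be the sphere of radius $4^{-j}r_0$. Starting from $S_j$ with $j\ge1$, the process reaches $S_{j-1}\cup S_{j+1}$ in mean time at most $N16^{-j}r_0^2$. Apply Itô's formula to the superharmonic function $1/|x|$, and use Krylov's estimate. The conditional probability of reaching $S_{j+1}$ first is then at most $1/5+Nc_1\le1/3$.

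Thus $2^j$ is a supermartingale along these visits until $S_0$ is reached. The mean number of visits to $S_i$ before that time, starting from $S_j$, is at most $3\min(1,2^{j-i})$. The discounted mean number of passages from $S_0$ to $S_1$ is at most $N(r_0)$. Summing over the spheres, we get
$$E_x\int_0^\infty e^{-\alpha t}1_{B_r}(X_t)\,dt\le Nr^2\min\{1,(r/|x|)^{1/2}\}+N(r_0)r^{5/2}.$$
The lemma follows by taking $r=4^iR$ and summing with the weights $4^{-3i}$. ∎

## 6. Generic Running Rewards

Fix $2\le k\le\infty$. Let $\mathcal X$ be the closure in $C_b^k(R^d)$ of the smooth functions which are constant outside a compact set. It is a separable Fréchet space. For $\phi\in\mathcal X$ we replace $C^\gamma$ by $C^\gamma+\phi$ and write $u_\phi$, $K_\phi$. The operator $F$ is then replaced by $F+\phi$.

**DEFINITION.** A subset of $\mathcal X$ is *negligible* if it is covered by countably many closed sets, each of which meets every translate of some finite-dimensional subspace in a Lebesgue null set.

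Such closed sets have no interior. So a negligible set is meagre, and it is also shy in the sense of [13].

**LEMMA 8.** *The set of $\phi$ for which there is a singular point of rank zero is negligible.*

PROOF. Let $z$ be such a point and put $\bar g=\sup_\gamma g^\gamma$. For some $\gamma$,
$$(g^\gamma+\phi)(z)=(\bar g+\phi)(z)=0 .$$
Moreover $D(g^\gamma+\phi)(z)=0$. Otherwise $g^\gamma+\phi>0$ in a ball with $z$ on its boundary. In that ball $u_\phi>0$ and $B^\gamma u_\phi<0$, and Hopf's lemma contradicts $Du_\phi(z)=0$.

The set of $\phi$ for which these equalities hold for some $\gamma$ and some $|z|\le n$ is closed. Fix $\phi$, and consider $\phi+\chi(\cdot/(n+1))\ell$ with $\ell$ affine. Choose $N$ so that $\bar g+\phi+\frac N2|x|^2$ is convex. If the equalities hold at $z$, then $p=Nz-D\ell$ is a subgradient of this convex function at $z$, and $\ell(z)=-(\bar g+\phi)(z)$. By monotonicity of the subdifferential, $(z,p)$ is a Lipschitz function of $z+p$. So the exceptional $\ell$ form a set of dimension at most $d$ in $R^{d+1}$. ∎

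The next lemma is the usual borderline form of Sard's argument; compare [2].

**LEMMA 9.** *Let $Z\subset R^n$ be compact, and let $s:Z\to R$ satisfy $|s(x)-s(y)|\le N|x-y|^2$. For a.e. $t$ the set $s^{-1}(t)$ is empty if $n\le2$, and has $\mathcal H^{n-2}$ measure zero if $n>2$.*

PROOF. At a density point $x$ we have $|s(y)-s(x)|=o(|y-x|^2)$. Indeed any fixed number of nearly equally spaced points of $Z$ can be inserted between $x$ and a sufficiently close $y$. For the dyadic cubes $Q$ of side $r\to0$, bounded convergence therefore gives
$$r^{n-2}\sum_Q\operatorname{osc}_{Q\cap Z}s\to0 .$$
This quantity bounds $\int r^{n-2}\#\{Q:t\in s(Q\cap Z)\}\,dt$. Fatou's lemma completes the proof. ∎

**THEOREM 2.** *For a.e. constant $\phi=s$, the set of singular points of positive rank is empty if $d\le3$, and has $\mathcal H^{d-3}$ measure zero if $d>3$. If $d\le3$, the set of $\phi\in\mathcal X$ which have such a point is negligible. Assumption (A) is not required.*

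PROOF. Consider the pairs $(\phi,z)$ with $z$ singular of positive rank. They can be divided into countably many classes with the following properties. In each class $\|\phi\|_{C^2}$ is bounded. There are also a unit vector $\nu$ and numbers $c>0$, $0<r_0<1/4$ such that all points $z$ are within $r_0$ of each other, and
$$u_\phi(z+x)\ge c\big\{(\nu\cdot x)^2-\tfrac14|x|^2\big\}\quad\text{for }|x|\le r_0 .$$

Take two pairs of one class, and write $\phi'-\phi=s+\xi$ with $s$ constant. By symmetry let $s\ge0$. Then $u_\phi(z')\le\|\xi\|_\infty/\alpha$. If $\delta=s-\|\xi\|_\infty>0$, then $u_{\phi'}$ dominates the local solution $u_\phi^\delta$ centered at $z$ with $R=1$. Thus $u_\phi^\delta(z')=0$, and Theorem 1 gives $\delta\le N|z-z'|^2$. Hence
$$|s|\le N|z-z'|^2+\|\xi\|_\infty,\qquad(\nu\cdot(z-z'))^2\le\tfrac14|z-z'|^2+N\|\xi\|_\infty .$$

These inequalities persist on the closure of the class. The projection of that closure to $\mathcal X$ is closed, because the points $z$ are bounded. On a line $\{\phi+s:s\in R\}$ we can take $\xi=0$. The points $z$ then lie on a Lipschitz graph over $\nu^\perp$, and Lemma 9 applies with $n=d-1$. ∎

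**THEOREM 3.** *Let conditions (i) to (iii) of Section 1 hold. Suppose that either Assumption (A) holds or $d\le3$. Then, for all $\phi$ outside a negligible subset of $\mathcal X$, every point of $\partial K_\phi$ is regular. In particular $\partial K_\phi$ is a $C^1$ hypersurface, possibly empty.*

PROOF. By Theorems 1 and 2 and Lemma 8, it remains to treat singular points of positive rank under Assumption (A), with $d\ge4$. We consider all triples $(\phi,z,A)$ belonging to such points.

*Step 1: classes.* Fix an integer $n$. We require that $\|\phi\|_{C^2}+|z|\le n$ and that the nonzero eigenvalues of $A$ are at least $1/n$. Let $\Delta_z(x)=|u_\phi(z+x)-\frac12x\cdot Ax|$.

If $\operatorname{rank}A\ge2$ (Case I), we fix another integer $n'$ and require $\Delta_z\le\eta_n|x|^2$ for $|x|\le1/n'$. The small number $\eta_n$ is chosen below.

If $\operatorname{rank}A=1$ (Case II), we require $\Delta_z\le n|x|^{2+1/n}$ for $|x|\le1$. In this case we write $A=\lambda\,\nu\otimes\nu$ with $|\nu|=1$.

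By Proposition 1 these countably many classes contain all triples. By separability it suffices to treat a small neighbourhood, within one class, of a reference triple. Choose affine coordinates in which the reference triple has
$$z=0,\qquad DF_z(A)=I,\qquad \ker A\subset\Pi .$$
In Case II we choose $\nu$ near $e_d$.

*Step 2: the perturbations.* In Case II fix a small $\kappa>0$, depending only on $n$ and the data, as specified in Step 3. Let $N_1$ be a large multiple of the first constant in Lemma 7. Take $T$ and $\varepsilon$ from Proposition 2, and decrease $\varepsilon$ so that $\varepsilon^{1/d}$ is small compared with $c_1$.

Choose an injective linear map $\ell\mapsto\psi_\ell\in C_c^\infty(R^d\setminus\{0\})$ with
$$|\psi_\ell|\le N|\ell|(1+|x|)^{-3},\qquad|\psi_\ell-\Psi_\ell|\le\tfrac\varepsilon3|\ell||x|^\kappa ,$$
where $N$ is independent of $T$ and $\varepsilon$. For a small $R$ to be fixed, let $\mathcal Y\subset\mathcal X$ be the space of the functions $\psi_\ell(\cdot/R)$.

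We claim the following. If two triples in a sufficiently small neighbourhood satisfy $\phi'-\phi=\psi_\ell(\cdot/R)+\xi$ with $|\ell|\le1$, then
$$|\ell|\le N'\,\mathcal D^{1-1/(4d)}, \tag{12}$$
where
$$\mathcal D=\|\xi\|_\infty+|z-z'|\ \text{ in Case I},\qquad\mathcal D=\|\xi\|_\infty+|z-z'|+|\nu-\nu'|\ \text{ in Case II}.$$
The constant $N'$ may depend on $R$.

*Step 3: proof of the claim.* We may assume that $\mathcal D$ is small and $\ell\ne0$. We first move the second singular point onto the first. Choose a diffeomorphism $\Theta$ which is affine in $B_1(z)$, with
$$\Theta(z)=z',\qquad\|\Theta-\mathrm{id}\|_{C^2}\le N\mathcal D .$$
In Case II we also arrange that $D\Theta(z)^*A'D\Theta(z)=A$. This is possible because $|\lambda-\lambda'|\le N\mathcal D$. That bound follows from uniform ellipticity, from the equation $F_z(A)+\phi(z)=0$ for both triples, and from the vanishing of $\psi_\ell$ near $0$.

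Put $u=u_\phi$, $\tilde u=u_{\phi'}\circ\Theta$ and $\psi=\psi_\ell(\cdot/R)$. The coefficients are Lipschitz and $u_{\phi'}$ is $C^{1,1}$, so
$$\max\{F[\tilde u]+\phi+\psi+e,\,-\tilde u\}=0\ \text{ a.e.},\qquad|e|\le N\mathcal D .$$
We can write $F[\tilde u]-F[u]=L(\tilde u-u)$, where $L$ has the principal coefficient
$$a=\int_0^1D_MF\big((1-t)D^2u+tD^2\tilde u,\,Du,\,x\big)\,dt .$$
The two Bellman equations give
$$(\tilde u-u)\big(L(\tilde u-u)+\psi+e\big)\ge0,$$
and the second factor vanishes where both $u$ and $\tilde u$ are positive.

By a further affine change of variables we make $z=0$. In Case II we also make $DF_0(A)=I$ and $\ker A=\Pi$. This change tends to the identity as the neighbourhood shrinks. It alters $\psi$ by a function which vanishes near $0$ and is uniformly $o(|\ell|)$.

In Case I, use Lemma 1(iii) and Assumption (A). Take $\eta_n$, a radius $r_0$ and the neighbourhood small. Then for $r\le r_0$,
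$$u>0,\quad\tilde u>0,\quad|a-I|\le\varepsilon\qquad\text{in }B_r\cap\{\operatorname{dist}(x,\Pi)>\varepsilon r\}.$$
Also $\tilde u-u=O(|x|^2)$.

In Case II, both functions are positive in $B_{2r}\cap\{|x_d|>\frac12r^{1+1/(3n)}\}$ for $r\le r_0$, if $r_0$ is small. Lemma 1(iii) gives
$$|D^2u-A|+|D^2\tilde u-A|\le Nr^{1/(3n)}\qquad\text{in }B_r\cap\{|x_d|>r^{1+1/(3n)}\}.$$
By Assumption (A), $|a-I|$ is bounded on this set by a constant times a positive power of $r$. Near the origin, where $\psi=0$, the same holds for $e=-F[\tilde u]-\phi$. The rest of $B_r$ has relative measure at most $Nr^{1/(3n)}$. So for some $\kappa'>0$, depending only on $n$ and the data,
$$\|e\|_{2d,r}\le N'\min(\mathcal D,r^{\kappa'})\le N'\mathcal D^{1-1/(4d)}r^{\kappa'/(4d)} .$$
Moreover $\tilde u-u=O(|x|^{2+1/n})$. We take $\kappa$ smaller than all the positive exponents of $r$ which have occurred here.

In both cases consider
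$$w(x)=\frac{(\tilde u-u)(Rx)}{R^2|\ell|}.$$
Fix $R$ small, and then shrink the neighbourhood. If $\mathcal D^{1-1/(4d)}/|\ell|$ were sufficiently small, the preceding estimates would give (a), (b) and (c) of Proposition 2, and with Lemma 7 they would give (d). That is impossible, so (12) holds.

*Step 4: counting dimensions.* Consider the set of pairs $(\phi,z)$ in Case I, or of triples $(\phi,z,\nu)$ in Case II, which come from our neighbourhood. Inequality (12) persists on its closure. The projection of this closure to $\mathcal X$ is closed, because the other variables are bounded.

On a translate of $\mathcal Y$ we can take $\xi=0$. By (12), the exceptional $\ell$ in any ball of diameter one form the image of a set of points $z$, or of pairs $(z,\nu)$, under a Hölder map of exponent $1-1/(4d)$. Their Hausdorff dimension is therefore at most
$$\frac d{1-1/(4d)}<d+1\quad\text{in Case I},\qquad\frac{2d-1}{1-1/(4d)}<2d\quad\text{in Case II}.$$
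In both cases this is less than $\dim\mathcal Y$, so they form a null set. ∎

**COROLLARY 1.** *Under the hypotheses of Theorem 3, the following holds for all $\phi$ outside a negligible set. The optimal reward function is $C^2$ and satisfies Bellman's equation classically outside the $C^1$ hypersurface $\partial K_\phi$. It is twice differentiable at no point of that hypersurface. Thus Assumption (III) of [21] holds for such $\phi$ only if $K_\phi$ is empty or equal to $R^d$.*

PROOF. This follows from Lemma 1(i), Theorem 3 and the expansion at regular points. ∎

REMARK. Theorem 3 does not cover $d\ge4$ when Assumption (A) fails, as it usually does for finitely many actions with different covariances. In that situation we have only Theorems 1 and 2 and Lemma 8. Time-dependent data are not treated.
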